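# When Does One Base Function Suffice? A Sharp Converse Theorem for Diffeomorphic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffeomorphic Lyapunov function is a fixed base function composed with a learned change of coordinates. The base function has to be chosen before the dynamics are known, and this choice has so far been justified only for a single equilibrium. We determine when it is possible for dissipative Morse–Smale systems on $\mathbb R^n$, $n\ge3$, with prescribed numbers of equilibria of each index and of attracting cycles. For $n\ge4$, one base function serves all such systems exactly when there is at most one saddle of each index $2,\dots,n-2$. Otherwise no finite collection suffices. An analogous criterion holds for $n=3$, and one family of cases in dimension five remains open. In particular, the double well and the Mexican hat are universal in every dimension $n\ge2$, whereas two limit cycles in dimension $n\ge3$ always require infinitely many base functions. For $n\ge5$ we also construct systems that share a valid base function, but for which no finite collection of base functions achieves computably bounded network depth.

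## 1 INTRODUCTION

Learning a stability certificate from data can only succeed if the hypothesis class contains one. Classical converse theorems provide a Lyapunov function among all smooth functions (Wilson, 1969; Conley, 1978). An architecture that builds in geometric structure searches a much smaller class, so it needs a converse theorem of its own.

Tesfazgi et al. (2025) proposed the class $V_b\circ\phi$, where the base function $V_b$ is fixed and the diffeomorphism $\phi$ is a deep RBF network. They argued that the method extends beyond point attractors once $V_b$ reflects the attractor landscape, and demonstrated this on a bistable system and a limit cycle. This raises two questions. Does the landscape determine a suitable $V_b$? And when $V_b$ is suitable, how deep must the network be?

For one globally stable equilibrium, the first question is understood. Grüne et al. (1999) and Kvalheim and Sontag (2025) straighten Lyapunov functions by homeomorphisms. For a hyperbolic equilibrium, Jongeneel (2026a), building on Boumal et al. (2026), showed that $V_b=\|x\|^2$ works with a diffeomorphism. Architectures of this form are studied by Cheng et al. (2024), Zhong et al. (2026) and Jongeneel (2026b). For several attractors or limit cycles, Smale (1961) and Meyer (1968) construct nondegenerate Lyapunov functions. These depend on the individual system, and so do not provide a base function in advance.

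**Contribution.** Theorem 3.2 answers the first question with a dichotomy: a landscape needs either one base function or infinitely many, and a count of saddles decides which. It covers all landscapes of equilibria and attracting cycles in dimensions $n\ge3$, apart from one family in dimension five. Theorem 4.2 addresses the second question. It gives systems with ordinary Lyapunov functions of polynomial size for which the required depth exceeds every computable bound, whichever finite set of base functions is used.

Our tools come from handle theory (Milnor, 1965). Lemma 3.3 is a form of the uniqueness of births due to Cerf (1970), and dimension four uses the theorems of Gabai and Perelman. Incidence numbers as invariants of Morse functions, which underlie Section 3.3, were studied by Pushkar and Tyomkin (2020). Deriving noncomputable geometric bounds from the word problem goes back to Nabutovsky (1995).

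## 2 PRELIMINARIES

**Systems and Lyapunov functions.** All maps are $C^\infty$, and $D^k$ and $S^k$ denote the unit disc and sphere. A *system* is a dissipative Morse–Smale vector field $f$ on $\mathbb R^n$, $n\ge2$. This means:

- Some compact set eventually contains every forward orbit.
- The chain recurrent set $R$ consists of finitely many hyperbolic equilibria and hyperbolic cycles, called *components*.
- Their stable and unstable manifolds $W^s$, $W^u$ are transverse.

After rescaling time, the flow $\psi_t$ is complete. The *index* of an equilibrium is $\dim W^u$. By transversality, it drops strictly along any orbit joining two equilibria.

**Definition 2.1.** A *base function* is a proper smooth function $\mathbb R^n\to[0,\infty)$. Such a function $V$ is a *Lyapunov function* for $f$ if $\dot V=\nabla V^\top f<0$ outside $R$. A base function $V_b$ *certifies* $f$ if $V_b\circ\phi$ is a Lyapunov function for some diffeomorphism $\phi$ of $\mathbb R^n$.

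The critical set of a Lyapunov function is exactly $R$. Indeed, $\dot V$ attains its maximum $0$ on $R$. Hence $dV|_R$ annihilates $f$ and is invariant under the linearized flow, so it vanishes by hyperbolicity.

We need the following version of the Smale–Meyer construction.

**Lemma 2.2.** *Suppose all cycles of $f$ are attracting. List the components as $\rho_0,\dots,\rho_s$ so that every connecting orbit runs from a later to an earlier one. Then $f$ has a Morse–Bott Lyapunov function with $V(\rho_l)=l$, whose Morse index at each equilibrium is the index of that equilibrium.*

*Proof.* The set $A_i=\bigcup_{l\le i}W^u(\rho_l)$ is compact and asymptotically stable, with basin $\bigcup_{l\le i}W^s(\rho_l)$ (Conley, 1978). By Wilson (1969), the basin carries a smooth proper function $w_i\ge0$ that vanishes exactly on $A_i$ and strictly decreases elsewhere.

For $i<s$, a rapidly convergent convex combination of smooth step functions of $w_i$ gives a smooth function $u_i$ on $\mathbb R^n$. It equals $0$ on $A_i$ and $1$ outside the basin, and strictly decreases in between. Let $u_s$ be an unbounded function of $w_s$ that is flat at $0$ and has positive derivative elsewhere. Then $U=\sum_iu_i$ is a Lyapunov function with $U(\rho_l)=l$, and all its derivatives vanish on $R$.

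The Lyapunov equation, or its periodic version, gives near each $\rho_l$ a normally nondegenerate quadratic function $Q_l$ of the right index with $\dot Q_l<0$ off $\rho_l$. Take $V=U+\varepsilon\sum_l\chi_lQ_l$, with cutoffs $\chi_l$ and small $\varepsilon$. ∎

**Attractor landscapes.** The *landscape* of a system whose cycles are all attracting is $\mathbf c=(m;c_0,\dots,c_n)$. Here $m$ counts the cycles and $c_j$ the equilibria of index $j$. We consider only landscapes realized by some system.

Inside a thin trapping tube around each cycle, modify $f$ so that the cycle becomes a sink and a saddle of index $1$. Call the resulting system $\hat f$. Signed counts of its connecting orbits define the Morse complex $(C_*,\partial)$, which is free on the equilibria. For compact trapping regions $X\subset X'$, the generators in $X'\setminus X$ span a subquotient complex that computes $H_*(X',X)$ (Salamon, 1990; Abbondandolo and Majer, 2006). This implies:

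**(H)** If $V$ is any Lyapunov function for $f$ and $a<b$ are regular values, then $H_*(\{V\le b\},\{V\le a\})$ is computed by the generators of the components with values in $(a,b)$.

To see this, apply $\psi_{-T}$ with $T$ large. Each of the two sublevel sets then contains or misses each tube, and so is also a trapping region for $\hat f$.

Since $C_*$ has the homology of a point, the ranks $r_j$ of the maps $\partial_j:C_j\to C_{j-1}$ depend only on $\mathbf c$:

$$r_1=c_0+m-1,\qquad r_2=c_1-c_0+1,\qquad r_j+r_{j+1}=c_j\quad(2\le j\le n),\tag{1}$$

where $r_{n+1}=0$. Moreover $r_2\ge m$, because $\partial_1$ vanishes on the $m$ new saddles.

**Handles.** A *slab* is a set $V^{-1}[a,b]$ with $a,b$ regular. An *equivalence* is a diffeomorphism that carries one function to another.

Suppose a slab has a single critical point, nondegenerate of index $j$. A Morse chart and a gradient-like field give an attaching map $\alpha:S^{j-1}\times D^{n-j}\to L$ into the lower boundary. The upper boundary is

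$$N=(L\setminus\operatorname{int}\operatorname{im}\alpha)\cup(D^j\times S^{n-j-1}),\tag{2}$$

and $\{0\}\times S^{n-j-1}$ is the *belt sphere*. The chart may be changed by any element of $O(j)\times O(n-j)$. We use two standard facts.

**(E)** Take two such slabs with the same index and the same end and critical values. A diffeomorphism $h:L\to L'$ with $h\alpha$ isotopic to $\alpha'$ extends to an equivalence. One runs the isotopy in a collar, identifies the Morse charts, and follows gradient lines (Milnor, 1965, proof of Theorem 3.13). If $h\alpha=\alpha'$, the induced map on (2) is $h$ on the first piece and the identity on the second.

**(D)** Two equally oriented embeddings of $D^k$ in a connected oriented $k$-manifold are ambient isotopic (Palais, 1960).

## 3 UNIVERSAL BASE FUNCTIONS

**Definition 3.1.** For $n\ge4$, a landscape is *simple* if $c_j\le1$ for all $2\le j\le n-2$. For $n=3$, it is *simple* if $c_2\le c_3+1$.

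By (1), this says that $r_2,\dots,r_{n-1}\in\{0,1\}$ and that no two consecutive ones equal $1$. It forces $m\le1$, but allows arbitrarily many sinks and sources.

**Theorem 3.2 (Base function dichotomy).** *Let $\mathbf c$ be a landscape in dimension $n\ge3$.*

**(a)** *Suppose $\mathbf c$ is simple, and $r_3=0$ in case $n=5$. Then one base function certifies every system with landscape $\mathbf c$.*

**(b)** *Suppose $\mathbf c$ is not simple. Then there is an infinite sequence of systems with landscape $\mathbf c$, no two of which are certified by the same base function.*

Part (b) applies to all base functions, including degenerate ones. We prove (a) in Sections 3.1 and 3.2, and (b) in Section 3.3.

### 3.1 Cancelling Pairs

Consider a slab with exactly two critical points, of indices $j$ and $j+1$ in this order. We call it *cancelling* if, in the intermediate level, the attaching sphere of the second point is isotopic to a sphere that meets the belt sphere of the first transversally in one point. As a manifold, a cancelling slab is a product (Milnor, 1965, Theorem 5.4).

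The basic example is a *birth*: the height function on $L\times[a,b]$, modified inside $D^{n-1}\times(a,b)$ (Milnor, 1965, Lemma 8.2).

**Lemma 3.3.** *Take two orientable cancelling slabs with the same indices, the same end and critical values, and connected lower boundaries $L,L'$. Every diffeomorphism $h:L\to L'$ extends to an equivalence.*

*Proof.* Let $\alpha$ and $\beta:S^j\times D^{n-j-1}\to N$ be the attaching maps in the first slab. Isotope $\beta$ so that its core meets the belt sphere transversally in one point. Straighten $\beta$ near that point, reflecting the Morse charts if the signs require it. Then thin $\beta$ and push it radially away from the belt sphere.

After these isotopies, $\beta$ maps the part over the upper hemisphere into $D^j\times S^{n-j-1}$ by the standard inclusion. It maps the rest into the first piece of (2). Therefore $\alpha$ and the lower half of $\beta$ combine to an embedding $e:P\to L$, where

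$$P=(S^{j-1}\times D^{n-j})\cup_{S^{j-1}\times D^{n-j-1}}(D^j\times D^{n-j-1}).$$

The space $P$ is a fixed $(n-1)$-ball with corners, and $e$ determines both $\alpha$ and $\beta$. Reflecting one coordinate of $D^j\times D^{n-j-1}$ in both Morse charts preserves this description and reverses the orientation of $e$.

Construct $e'$ for the second slab with the orientation of $he$. By (D), applied to a disc neighbourhood of $P$, we can isotope $h$ in a collar so that $he=e'$. Now apply (E) twice. ∎

### 3.2 Normal Form for Simple Landscapes

Fix $\mathbf c$ as in Theorem 3.2(a). Call a Morse–Bott base function *normal* if its critical components have distinct values and appear in the following order:

- **(N1)** a minimum, which is a point if $m=0$ and a circle if $m=1$;
- **(N2)** $r_1$ cancelling pairs of indices $(0,1)$;
- **(N3)** for each $j\in\{1,\dots,n-2\}$ with $r_{j+1}=1$, in increasing order, a point of index $j$ and a point of index $j+1$, where the point of index $1$ is omitted if $m=1$;
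- **(N4)** $c_n$ cancelling pairs of indices $(n-1,n)$.

The pairs in (N3) are not assumed to cancel. To obtain a model $V_{\mathbf c}$, start from $\|x\|^2$ if $m=0$, and from

$$H(x)=(x_1^2+x_2^2-1)^2+x_3^2+\dots+x_n^2\tag{3}$$

if $m=1$. Then insert the missing pairs as births in regular slabs, in the listed order.

**Lemma 3.4.** *Every system with landscape $\mathbf c$ has a normal Lyapunov function.*

*Proof.* Form a graph whose vertices are the sinks and cycles. Its edges are the saddles of index $1$, each joining the limits of its two unstable branches. This graph is connected: for a Lyapunov function ordered by index, handles of index at least $2$ cannot join components of a sublevel set. Grow a spanning tree one vertex at a time, starting from the cycle if there is one. Begin a list with the root, followed by each new vertex and then the edge that attaches it.

Form a second graph whose vertices are the sources and $\infty$. Its edges are the saddles of index $n-1$, each joining the origins of its two stable branches. It is connected by the same argument for superlevel sets. Grow a spanning tree from $\infty$, adding vertices $v_1,v_2,\dots$ through edges $e_1,e_2,\dots$, and end the list with $\dots,e_2,v_2,e_1,v_1$.

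By (1), the remaining saddles are those required in (N3). Put them in the middle of the list in order of index.

Every saddle of index $1$ follows both its endpoints, and every source follows all its adjacent edges. Since the index drops along connections, every connecting orbit runs from a later to an earlier component. Lemma 2.2 therefore applies. The pairs in (N2) and (N4) cancel, because each tree edge has exactly one end at its new vertex. ∎

**Proposition 3.5.** *After an increasing reparametrization of its values, every normal function $V$ is equivalent to $V_{\mathbf c}$.*

*Proof.* Match the critical values. We build the equivalence from the bottom up.

We first note that the top level $L_\infty$ of $V$ is connected and simply connected. For suitable large $C<C'$ and $\varrho$, the homotopy equivalence $\{V\ge C'\}\subset\{V\ge C\}$ factors through $\{\|x\|\ge\varrho\}$, which has both properties.

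*Step 1: (N1) and (N2).* By the Morse–Bott lemma, a low sublevel set is equivalent to $D^n$ or $S^1\times D^{n-1}$ with the squared radius of the disc as its function. The normal bundle of the circle is trivial because it is orientable. Lemma 3.3 then identifies each slab of (N2) with a birth.

*Step 2: the attaching spheres in (N3).* Consider the group with indices $j,j+1$, and assume the equivalence has been built below it. The sublevel set below the group is then a ball, or $S^1\times D^{n-1}$ if $m=j=1$. Let $N$ and $L^+$ be the levels just below and just above the point of index $j+1$.

Later points of (N3) have index at least $j+2$, and the slabs of (N4) are products. So the sublevel set bounded by $L^+$ has the same $H_j$ as $\mathbb R^n$, namely zero. It follows that the attaching sphere in $N$ has intersection number $\pm1$ with the belt sphere, or with a fibre $S^{n-2}$ if $m=j=1$. If $j\ge n-3$, no further group follows, and $L^+\cong L_\infty$.

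*Case $j=1$.* Here $N=S^1\times S^{n-2}$, and for $m=0$ the belt sphere is a fibre. We claim that the attaching circle is isotopic to the graph of a map $S^1\to S^{n-2}$.

- For $n=3$, it is a simple closed curve of class $(\pm1,k)$ on a torus, so the claim holds.
- For $n\ge5$, it is homotopic to a graph. Homotopic circles in a manifold of dimension at least four are isotopic.
- For $n=4$, we have $L^+\cong S^3$ by the Poincaré conjecture (Perelman; see Morgan and Tian, 2007). Viewed from above, $N=S^1\times S^2$ is surgery on a knot in $S^3$. By Gabai (1987), only $0$-surgery on the unknot gives $S^1\times S^2$. The attaching circle is the core of the surgery torus, so it meets some nonseparating sphere transversally once. Nonseparating spheres in $S^1\times S^2$ are isotopic (Laudenbach, 1973). By the light bulb theorem, a circle meeting a fibre transversally once is isotopic to $S^1\times\{\mathrm{pt}\}$ (Rolfsen, 1976).

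*Case $2\le j\le n-3$.* The exclusion in Theorem 3.2(a) gives $n\ge6$. The lower level is a sphere, and the slab is simply connected. So is $L^+$: either $j=n-3$ and $L^+\cong L_\infty$, or both handles have index at least $3$ when viewed from above. In a simply connected slab with simply connected ends, and in this range of indices, the Whitney trick reduces intersection number $\pm1$ to one transverse point (Milnor, 1965, Theorem 6.4 and Corollary 6.5).

*Case $j=n-2\ge2$.* Viewed from above, $N\cong L_\infty\#(S^1\times S^{n-2})$, with the attaching sphere as a fibre. The belt sphere is a circle generating $\pi_1(N)=\mathbb Z$. For $n\ge5$, it is therefore isotopic to a circle meeting the fibre once. For $n=4$, we have $N\cong S^1\times S^2$, and $N$ is surgery on a knot in the lower level $S^3$. The argument above then applies to the belt circle. In both cases the inverse ambient isotopy moves the attaching sphere as required.

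Thus every pair in (N3) cancels, and Lemma 3.3 extends the equivalence across it.

*Step 3: the unpaired saddle when $m=1$.* Its attaching circle is isotopic to a graph. By uniqueness of tubular neighbourhoods, and after reflecting the Morse chart if necessary, its attaching map is isotopic to

$$(\theta,z)\mapsto(\theta,A(\theta)\iota(z)),\qquad A:S^1\to SO(n-1),$$

where $\iota:D^{n-2}\to S^{n-2}$ is a standard cap.

The twist $\tau(\theta,y)=(\theta,A(\theta)y)$ is a self-equivalence of the lowest sublevel set. It extends across each birth of (N2): by (D), isotope it in a collar to be the identity on the disc of the birth, and continue it as a product. The resulting map of $N$ is isotopic to $\tau$.

Composing our identification with the inverse of this extension makes the attaching map isotopic to $(\theta,z)\mapsto(\theta,\iota(z))$. The same can be done for $V_{\mathbf c}$, so (E) extends the equivalence across the saddle.

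*Step 4.* Lemma 3.3 extends the equivalence across (N4). Above the last critical value, extend it along gradient lines. This covers all of $\mathbb R^n$ because both functions are proper. ∎

Reparametrizing values preserves the Lyapunov inequality. Lemma 3.4 and Proposition 3.5 therefore prove Theorem 3.2(a) with $V_b=V_{\mathbf c}$.

**Note:** Values may also be reparametrized separately inside each well, since this only multiplies the gradient by a positive function. Hence $V_b$ can be chosen to vanish exactly on the attractors, as in Tesfazgi et al. (2025).

### 3.3 Obstruction for All Other Landscapes

**Lemma 3.6.** *If $\mathbf c$ is not simple, then for every $M$ there is a system with landscape $\mathbf c$ for which some matrix $\partial_d$ is nonzero and all its nonzero entries have absolute value at least $M$.*

*Proof.* Take finitely many nonzero vectors $v$ in a lattice of rank at least two, and finitely many nonzero integer functionals $\ell$. Choose a lattice vector $u$ that is parallel to no $v$ and lies in no $\ker\ell$. Choose an integer functional $\lambda$ that vanishes on $u$ but on no $v$. Then $A=I+Ku\lambda$ is an automorphism, and

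$$|\ell(Av)|=|\ell(v)+K\ell(u)\lambda(v)|\ge M\tag{4}$$

for all these $\ell$ and $v$ once the integer $K$ is large.

Start from any system with landscape $\mathbf c$ and a Lyapunov function ordered by index, with the cycles first.

*Suppose $n\ge4$.* Then $c_j\ge2$ for some $2\le j\le n-2$, and the slab containing the points of index $j$ is connected. Place these points on one level. In this range of indices, every basis of $C_j$ is realized by the unstable discs of a gradient-like field on the slab (Milnor, 1965, Theorems 4.2 and 7.6). We keep the dynamics outside the slab and restore transversality by a small perturbation.

If $\partial_j\ne0$, apply (4) to its nonzero rows and the basis vectors $e_i$, and use the basis $Ae_i$. Otherwise $\partial_{j+1}\ne0$. Then apply (4) to the coordinate functionals and the nonzero columns of $\partial_{j+1}$, and use the basis $A^{-1}e_i$.

*Suppose $n=3$.* The sublevel set $X$ containing the attractors and the saddles of index $1$ is a handlebody of genus $r_2\ge2$. The entries of $\partial_2$ are the numbers $\ell(v)$, where $v\in H_1(X)\subset C_1$ is the class of an attaching circle and $\ell$ is a coordinate functional restricted to $H_1(X)$. Apply (4) to the nonzero $\ell$ and $v$.

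Handle slides give a diffeomorphism of $X$ inducing $A^{-1}$. Transport the dynamics inside $X$ by it, interpolate in a collar of $\partial X$, where both fields point inward, and restore transversality. The entries of $\partial_2$ become $\ell(Av)$. ∎

*Proof of Theorem 3.2(b).* For a Lyapunov function $V$, let $\operatorname{tor}(V)$ be the largest order of the torsion subgroup of any group $H_k(\{V\le b\},\{V\le a\})$ with $a<b$ regular. This number is unchanged by diffeomorphisms. A Morse complex has finitely many subsets of generators. So (H) gives a finite bound $\operatorname{tor}(V)\le T(f)$, valid for all Lyapunov functions of $f$.

Let $f$ be as in Lemma 3.6, and let $V$ take distinct values on its components. Among generators $p\in C_d$ and $q\in C_{d-1}$ with nonzero incidence, choose a pair minimizing $V(p)-V(q)>0$. Take $a$ just below $V(q)$ and $b$ just above $V(p)$. Each component has at most one generator in each degree. By minimality, the corresponding submatrix of $\partial_d$ therefore has exactly one nonzero entry. The torsion of $H_{d-1}$ is the torsion of its cokernel, so $\operatorname{tor}(V)\ge M$.

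Now choose $f_1,f_2,\dots$ from Lemma 3.6 with $M_k>\max_{i<k}T(f_i)$. Suppose $V_b$ certifies both $f_i$ and $f_k$, where $i<k$. Add small bump functions that are constant near its critical components. This makes the critical values distinct and preserves both Lyapunov inequalities. Then $M_k\le\operatorname{tor}(V_b)\le T(f_i)$, a contradiction. ∎

## 4 DEPTH OF DIFFEOMORPHIC NETWORKS

### 4.1 Finite Networks

The DD-RBFN of Tesfazgi et al. (2025) composes layers $x\mapsto x+\sum_iw_ik(x,z_i)$ with a Gaussian kernel $k$. Its weights obey a positive bound that depends only on $n$, the number of centres and the covariance. Jongeneel (2026b) proves a counterpart of the next statement for neural ODEs and one equilibrium.

**Corollary 4.1.** *In the setting of Theorem 3.2(a), let $f$ have landscape $\mathbf c$, and let $\mathcal K\subset\mathbb R^n\setminus R$ be compact. There is a finite DD-RBFN $\Phi$, possibly followed by a reflection, with $\nabla(V_{\mathbf c}\circ\Phi)^\top f<0$ on $\mathcal K$.*

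*Proof.* The inequality is open in the $C^1$ topology. Up to a reflection, the diffeomorphism from Theorem 3.2 is isotopic to the identity. On a ball containing $\mathcal K$, it is thus the time-one map of a compactly supported time-dependent field.

Translates of a Gaussian span a dense subspace of $C^2$ on any ball. So we may approximate this field by finite Gaussian sums that are piecewise constant in time. Euler's method for the approximating field converges in $C^1$, and its steps satisfy the weight bound once they are small enough. ∎

### 4.2 No Computable Depth Bound

A network with $T$ layers whose Jacobians satisfy $\|J-I\|\le\vartheta<1$ is $(1-\vartheta)^{-T}$-bi-Lipschitz. For fixed $\vartheta$, a lower bound on distortion is therefore a lower bound on depth. In this subsection we also allow saddle cycles.

Fix a group $G=\langle a_1,\dots,a_g\mid\sigma_1,\dots,\sigma_s\rangle$ with unsolvable word problem, which exists by the Novikov–Boone theorem. Write $|w|$ for the length of a word plus one.

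**Theorem 4.2 (Noncomputable distortion).** *Let $n\ge5$. There are a base function $V_b$, a ball $B$ and, for each word $w$, a system $f_w$ with Lyapunov function $V_w$, such that:*

**(a)** *Outside $B$, $V_w=\|x\|^2$ and $f_w=-2x$. On $B$, each of their $C^k$ norms is bounded by a polynomial in $|w|$. Moreover, $\dot V_w\le-c|w|^{-2}\operatorname{dist}(x,R)^2$ for a fixed $c>0$.*

**(b)** *$V_b$ certifies $f_w$ if and only if $w=1$ in $G$.*

**(c)** *For every finite set of base functions and every computable $F$, there is a word $w$, trivial in $G$, such that no member of the set certifies $f_w$ through an $F(|w|)$-bi-Lipschitz diffeomorphism.*

*Proof.* We place a limit cycle representing $w$ in a trapping region with fundamental group $G$. We then force every Lyapunov function to have a sublevel set containing exactly the components of that region.

*Step 1: a trapping region with group $G$.* Insert into $\|x\|^2$ a total of $g$ births of indices $(1,2)$ and $s$ births of indices $(2,3)$. The first $g$ two-handles are attached along the generators. Slide the other two-handles over them until they are attached along the relators. Reorder the critical values so that the minimum, the one-handles and the relator handles come first.

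This gives a sublevel set $X$ with $\pi_1(X)=G$. The set $E$ of critical points outside $X$ contains only indices $2$ and $3$. Since $n\ge5$, the level $L=\partial X$ is connected and $\pi_1(L)\to\pi_1(X)$ is an isomorphism.

Near each relator saddle, the function is $\mathrm{const}-\|u\|^2+\|y\|^2$ with $u\in\mathbb R^2$. Add $\varepsilon\kappa(\|u\|^2/\varepsilon)\chi(y)$, where $\chi$ is a cutoff and $\kappa$ has compact support. Choose $\kappa$ with $\kappa'(0)>1$ and so that $\kappa'-1$ has a single, simple zero. For small $\varepsilon$, this replaces the saddle by a minimum and a nondegenerate critical circle.

Take the negative gradient, add a rotation in $u$ near these circles, and perturb to obtain transversality. Every component in $X$ now has $\dim W^s\ge n-1$ and $\dim W^u\le2$. After rescaling, there is a collar $L\times[0,2]$ above $L$ on which the function is $\mathrm{const}+t$ and the field is $-\partial_t$. Put $X^+=X\cup(L\times[0,1])$.

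*Step 2: a cycle along $w$.* Choose a bouquet of circles in $L$ representing the generators. It has a neighbourhood $U\times D^2$, where $U\subset\mathbb R^{n-3}$ is a neighbourhood of a bouquet. Let $c_w:S^1\to U$ spell $w$, stay in a fixed compact set, rest at the base point on the lower half circle, and have $C^k$ norm $O(|w|^k)$. For a fixed small $\delta$,

$$e_w(\theta,y',y'')=\big(c_w(\theta)+\delta y',\ (\tfrac12+\delta y'')e^{i\theta}\big)$$

embeds $S^1\times D^{n-2}$ in $L$, where $y=(y',y'')\in\mathbb R^{n-3}\times\mathbb R$. Both $e_w$ and its inverse have $C^k$ norm $O(|w|^k)$.

Fix a birth $V_*(y,t)$ of indices $(0,1)$ on $D^{n-2}\times[0,1]$ that depends only on $\|y\|$ and $t$. On $S^1\times D^{n-2}\times[0,1]$, take the field $-\nabla V_*+\chi(y,t)\partial_\theta$, with a cutoff $\chi$ equal to one near the critical points. It has an attracting cycle and a saddle cycle, again with $\dim W^s\ge n-1$ and $\dim W^u\le2$.

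Insert this function and field into the collar using $e_w\times\mathrm{id}$. This defines $V_w$. The new attracting cycle $\gamma_w$ represents $w$ in $\pi_1(X^+)$. Let $S$ be the set of components in $X^+$.

*Step 3: forcing the order.* By the dimension bounds, the stable manifold of each $\rho\in S$ meets $L\times\{1\}$ in a nonempty submanifold of codimension at most one. On it, choose distinct points $y_{e,\rho}$, one for each $e\in E$.

These choices can be made independently of $w$. For $\rho\subset X$, choose the points first and make $U\times D^2$ avoid them. For the two new cycles, whose stable manifolds are invariant under rotation of $\theta$, choose them over the lower half circle.

By transversality, almost every orbit in $W^u(e)$ enters $X^+$. So $W^u(e)$ meets $L\times\{2\}$ in a submanifold of dimension at least one, on which we choose distinct points $x_{e,\rho}$. Since $L$ is connected, one isotopy takes each $x_{e,\rho}$ to $y_{e,\rho}$ and makes the two submanifolds transverse there. Realize it by adding a horizontal term to the field on $L\times[1,2]$, which does not change $\dot V_w$.

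Finally, make all invariant manifolds transverse by an arbitrarily small perturbation supported in a fixed ball and away from $R$ (Kupka–Smale; see Palis and de Melo, 1982). Call the result $f_w$. Part (a) follows from the bounds on $e_w$.

The transverse connections from every $e\in E$ to every $\rho\in S$ survive the perturbation. Hence every Lyapunov function $V$ of $f_w$ satisfies

$$a:=\max_SV\ <\ b:=\min_EV.\tag{5}$$

Put $Y=\{V\le(a+b)/2\}$. Both $Y$ and $X^+$ are compact trapping neighbourhoods of the attractor $\bigcup_{\rho\in S}W^u(\rho)$ inside its basin. The flow eventually carries each into the other and preserves $\gamma_w$. Therefore

$$\gamma_w\text{ is null-homotopic in }Y\iff w=1\text{ in }G.\tag{6}$$

*Step 4: proof of (b).* Let $V_b=V_\emptyset$, the function for the empty word. If $w=1$, the cores of $e_w$ and $e_\emptyset$ are homotopic in $L$, and hence isotopic since $\dim L\ge4$. So a diffeomorphism $h$ isotopic to the identity carries $e_w$ to $e_\emptyset$, up to a loop in $O(n-2)$. Such a loop preserves $V_*$. Take $\phi=h\times\mathrm{id}$ on $L\times[0,1]$, and undo the isotopy in the adjacent regular slabs. Then $V_w=V_b\circ\phi$.

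Conversely, let $V=V_b\circ\phi$ be a Lyapunov function for $f_w$. By (5), $\phi(Y)$ is a sublevel set of $V_b$ containing exactly its lowest $\#S$ components. Every critical circle of $V_b$ is null-homotopic in that set. Hence $w=1$ by (6).

*Step 5: proof of (c).* Let $V'$ belong to the given finite set, and let $w=1$. Suppose $V=V'\circ\phi$ is a Lyapunov function for $f_w$ and $\phi$ is $K$-bi-Lipschitz. The constants $c,C$ below are independent of $w$ and $\phi$.

The numbers $a,b$ in (5) are critical values of $V'$, and $\phi(\gamma_w)$ is one of its critical circles. There are finitely many possibilities for these data. By (6), the circle bounds a smooth singular disc in $\phi(Y)=\{V'\le(a+b)/2\}$, and we fix one disc for each possibility. Pulling back by $\phi$ shows that:

- $\gamma_w$ bounds a $CK$-Lipschitz disc in $Y$;
- $\operatorname{diam}Y\le CK$;
- $\operatorname{dist}(Y,E)\ge c/K$.

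Outside $X^+$, the function $V_w$ does not depend on $w$, and $\dot V_w\le-c\min\{1,\operatorname{dist}(x,E)^2\}$. So on $Y\setminus X^+$ we have $V_w\le CK^2$ and $\dot V_w\le-cK^{-2}$. As $Y$ is forward invariant, $\psi_T(Y)\subset X^+$ for $T=CK^4$. By (a) and Grönwall's inequality, $\gamma_w$ bounds a disc in the fixed compact manifold $X^+$ of area at most $\exp(C(|w|K)^C)$.

A homotopy of area $O(|w|)$ joins $\gamma_w$ to $c_w$. By the Filling Theorem (Bridson, 2002), a filling of area $\mathcal A$ expresses $w$ as a product of at most $C(\mathcal A+|w|)$ conjugates of relators and their inverses. If (c) failed, we could take $K\le F(|w|)$ for every trivial word. The Dehn function of $G$ would then have a computable bound, which would solve its word problem. ∎

## 5 EVALUATION

We apply the criterion to the three landscapes tested by Tesfazgi et al. (2025), and to the first ones beyond them.

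**Single Equilibrium.** Here $V_{\mathbf c}=\|x\|^2$, which recovers Jongeneel (2026a) for smooth fields.

**Multistable Systems.** One base function certifies all systems with exactly $k$ sinks, $k-1$ saddles of index $1$ and no other components. For $k=2$, it can be taken to be the double well $(x_1^2-1)^2+x_2^2+\dots+x_n^2$. The proof uses only (N1) and (N2), so it also holds for $n=2$.

**Limit Cycle Systems.** The Mexican hat (3) certifies every system whose components are one attracting cycle and one equilibrium. This also holds for $n=2$. There the attaching circle is a boundary component of the annulus around the cycle, so (E) applies after reflections.

**Richer Landscapes.** For $n\ge3$, any landscape with two or more attracting cycles has $r_2\ge2$ and needs infinitely many base functions. This includes dimensions $n\ge4$, where cycles can neither knot nor link. The same failure occurs without cycles, already for one sink and two saddles of each of the indices $1$ and $2$.

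## 6 Conclusion

For simple landscapes, counting equilibria and cycles is enough to fix the base function, and only the diffeomorphism has to be learned. For the other landscapes, the base function must depend on the system. Even a valid base function can require noncomputable depth. These obstructions concern certificates on the whole state space, and do not prevent fitting finitely many samples.

The dichotomy remains open for simple landscapes with $n=5$ and $r_3=1$, where our proof would need the Whitney trick in a four-dimensional level set. We have also not classified general planar landscapes, or landscapes with non-attracting cycles.
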